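# How much coherence survives model reduction? Sharp bounds for clustered transition matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct Bayesian Model Reduction (DBMR) replaces a stochastic transition matrix by a reduced model built from a partition of its input states. Polzin, Klebanov, Nüsken and Koltai showed that this cannot increase the degree of coherence, the sum of the $r$ leading singular values of the normalized matrix. We determine how far it can decrease, in the worst case over all finite state spaces, when the full model has degree of coherence at least $\rho r$, with $\rho\in(0,1)$ fixed and $r$ large.

The answer is a staircase. There are thresholds $\rho=\tau_1>\tau_2>\cdots$ such that, for fixed $\tau\in(\tau_{k+1},\tau_k)$, retaining degree of coherence $\tau r$ takes $\exp(\Theta(r^{1/k}))$ latent states. The threshold $\tau_k$ equals $\rho^k$ for even $k$ and can be smaller for odd $k$. With $r$ latent states, the best partition retains order $\sqrt r\,(r/\sqrt{\log r})^{\rho^2/(1+\rho^2)}$ in the worst case. Finally, if there are $r$ coherent pairs of equal mass with transition probabilities at least $\rho$, the global DBMR optimum with $r$ latent states retains at least $r^\rho/2$. For rational $\rho$ and infinitely many $r$, this is optimal up to a constant.

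**MSC classification:** 65F55, 62M05, 37M10, 15A23, 60E15.

## 1 Introduction

### 1.1 Motivation and contributions

Coherent sets are groups of states that remain distinguishable from one another after a random transition. They are usually computed from the leading singular vectors of a normalized transition matrix [FSM10]. The truncated singular value decomposition behind this approach is optimal among low rank approximations, but it need not yield a stochastic matrix.

DBMR [GH17] does yield one. It assigns each input state to one of $R$ latent states and averages the columns of the transition matrix $P$ within each group. Polzin, Klebanov, Nüsken and Koltai [PKNK23] observed that the resulting model $\Lambda$ is the composition of $P$ with a projection. They deduced that the degree of coherence $\mathcal C_r$ satisfies
$$\mathcal C_r(\Lambda)\le \mathcal C_r(P)\le r. \tag{1}$$
They also bounded the Frobenius error of $\Lambda$ by its loss in likelihood, with a constant that depends on the output distribution, and interpreted this as quasi-optimality of DBMR for the coherence problem.

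We ask to what extent the first inequality in (1) can be reversed, independently of the size of the state spaces. Coherence may be lost because no partition captures it, or because the likelihood prefers another partition. We quantify both losses for fixed $\rho\in(0,1)$.

(i) Suppose that $\mathcal C_r(P)\ge\rho r$. The number of latent states that guarantees $\mathcal C_r(\Lambda)\ge\tau r$ for some partition is $\exp(\Theta(r^{1/k}))$, for fixed $\tau$ strictly between two explicit thresholds $\tau_{k+1}(\rho)$ and $\tau_k(\rho)$ (Theorem 4 and Corollary 5). In particular, polynomially many latent states guarantee no fixed fraction of the coherence.

(ii) Under the same assumption and with $R=r$, we find the worst-case degree of coherence of the best partition up to a factor depending only on $\rho$ (Theorem 8). Its exponent in $r$ is $\frac12+\frac{\rho^2}{1+\rho^2}$.

(iii) Suppose that there are $r$ coherent pairs of equal mass with transition probabilities at least $\rho$, so that some partition retains $\rho r$. The global DBMR optimum then retains at least $r^\rho/2$. For rational $\rho$ and infinitely many $r$, it can retain only $O(r^\rho)$ and be statistically independent of the coherent partition (Theorem 11).

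The upper bounds in (i) and (ii) hold for every partition, so they limit DBMR and any modification of its objective. The examples behind them have exponentially many states in $r$.

Sections 2 and 3 fix the notation and the problem. The three results are proved in sections 4, 5 and 6, illustrated in section 7 and discussed in section 8.

### 1.2 Related Work

**Higher-order Cheeger inequalities.** If the $r$-th eigenvalue of a normalized graph Laplacian is $\varepsilon$, there are $\Omega(r)$ disjoint sets of conductance $O(\sqrt{\varepsilon\log r})$ [LRTV12, LOT14]. Li [Li26] recently obtained exactly $r$ such sets, and reports an independent proof by Lau. These bounds are optimal when $\varepsilon\log r$ is small. They are vacuous in our regime, where $1-\rho$ plays the role of $\varepsilon$ and is fixed. We borrow Gaussian rounding and a variance estimate from [CMM06, LRTV12]. Noisy hypercubes and Gaussian noise are also the standard extremal examples in that literature.

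**Quantization of dependence.** Inequalities like (1) are known as data processing inequalities for principal inertia components [CMM+17]. Qiu, Makur and Zheng [QMZ18] proposed clustering by maximizing the nuclear norm of the reduced model and gave heuristics for it. Bhatt et al. [BNOP18] bound the mutual information retained by a quantizer when the other variable has a given alphabet size. Closest to section 4 is the work of Drach et al. [DBOS26], who bound a single maximal correlation after quantization from above by splitting off a dominant spectral subspace. Our upper bound uses such a split too, with the level-$k$ inequality originating in [KKL88] controlling the dominant part. We are not aware of earlier matching bounds for the sum of $r$ singular values.

**Random features.** Products of independent random projections are a standard way to approximate polynomial kernels [KK12, PP13]. We use them to build partitions.

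**Likelihood and information.** Maximizing the DBMR objective amounts to maximizing a mutual information, as in information-theoretic clustering [DMM03]. The gap between conditional entropy and error probability is classical [FM94]. Section 6 realizes such a gap at a global optimum over all partitions.

## 2 Notation

We write $[n]=\{1,\dots,n\}$, $D_w=\operatorname{diag}(w)$, and $|\cdot|$ for the Euclidean norm. The spectral, Frobenius and nuclear norms of a matrix $M$ are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. The sum of its $r$ largest singular values is the Ky Fan norm $\|M\|_{(r)}$, which is at most $\sqrt r\|M\|_F$. The order $\preceq$ is the semidefinite order and $\circ$ is the entrywise product. By the Schur product theorem,
$$K\preceq \mathrm{Id},\quad S\succeq0,\quad \max_iS_{ii}\le1\qquad\Longrightarrow\qquad K\circ S\preceq\mathrm{Id}. \tag{2}$$
Logarithms are natural, $\mathrm e$ is Euler's number, and $\bar\Phi$ is the standard normal tail function. The constants in $\lesssim$ and $\asymp$ depend only on $\rho$.

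## 3 Coherence of reduced models

### 3.1 Problem setup

We follow [PKNK23]. The input $X\in[n]$ has distribution $p>0$. The output $Y\in[m]$ has conditional distribution $P_{yx}=\mathbb P[Y=y\mid X=x]$ and distribution $q=Pp>0$. We assume $m,n\ge r\ge2$. The normalized matrix and the *degree of coherence* are
$$\widetilde P=D_q^{-1/2}PD_p^{1/2},\qquad \mathcal C_r(P)=\|\widetilde P\|_{(r)}.$$
The largest singular value of $\widetilde P$ is $1$, with singular vectors $p^{1/2}$ and $q^{1/2}$.

An *assignment* $\gamma:[n]\to[R]$ has cells $E_l=\gamma^{-1}(l)$, possibly empty, and defines the latent variable $Z=\gamma(X)$. Its *reduced model* is
$$(\Lambda_\gamma)_{yx}=\mathbb P[Y=y\mid Z=\gamma(x)].$$
Every DBMR iterate has this form. By [PKNK23, section 5.1], $\Lambda_\gamma p=q$ and
$$\widetilde\Lambda_\gamma=\widetilde P\,\widetilde\Pi_\gamma,$$
where $\widetilde\Pi_\gamma$ is the orthogonal projection onto the span of the vectors $D_p^{1/2}\mathbb 1_{E_l}$.

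> **Problem 1 (Retained coherence).** For $\rho\in(0,1)$, determine
> $$\mathcal K(r,R,\rho):=\inf_{\mathcal C_r(P)\ge\rho r}\ \max_{\gamma:[n]\to[R]}\ \frac{\mathcal C_r(\Lambda_\gamma)}{r},$$
> where the infimum runs over all $m,n$ and all pairs $(p,P)$.

### 3.2 Embeddings

To maps $u:[n]\to\mathbb R^N$ and $v:[m]\to\mathbb R^N$ we associate the matrices $U$ and $V$ with rows $\sqrt{p_x}\,u(x)^\top$ and $\sqrt{q_y}\,v(y)^\top$. Inside expectations, $u$ and $v$ abbreviate $u(X)$ and $v(Y)$. Thus
$$\mathbb E\langle u,v\rangle=\operatorname{tr}(V^\top\widetilde PU).$$
We put $\hat u=u/|u|$, choosing any unit vector where $u=0$, and likewise for $v$.

The *spectral embeddings* are obtained by letting $U,V$ consist of the $r$ leading right and left singular vectors, starting with $p^{1/2}$ and $q^{1/2}$. They satisfy $|u|,|v|\ge1$. With $\Delta=\log(|v|/|u|)$,
$$\mathbb E\,uu^\top=\mathbb E\,vv^\top=\mathrm{Id}_r,\qquad \mathbb E\langle u,v\rangle=\mathcal C_r(P),\qquad \mathbb E\big[|u||v|\cosh\Delta\big]=r. \tag{3}$$

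We need a form of Ky Fan's principle that tolerates errors in orthonormality.

**Lemma 1.** Let $M\in\mathbb R^{m\times n}$ with $\|M\|\le1$, let $A\in\mathbb R^{n\times N}$ and $B\in\mathbb R^{m\times N}$, and let $K\preceq\mathrm{Id}_n$ and $K'\preceq\mathrm{Id}_m$. Put $\operatorname{err}(A,K)=(\|A\|_F^2-r)_++\sqrt r\,\|AA^\top-K\|_F$. Then
$$|\operatorname{tr}(B^\top MA)|\le\|M\|_{(r)}+\tfrac12\big(\operatorname{err}(A,K)+\operatorname{err}(B,K')\big).$$

*Proof.* Let $M=\sum_i\sigma_if_ie_i^\top$ be a singular value decomposition. The left-hand side is at most $\frac12\sum_i\sigma_i(|A^\top e_i|^2+|B^\top f_i|^2)$. We have
$$\sum_i\sigma_i|A^\top e_i|^2\le\sigma_r\|A\|_F^2+\sum_{i\le r}(\sigma_i-\sigma_r)\big(1+|e_i^\top(AA^\top-K)e_i|\big)\le\|M\|_{(r)}+\operatorname{err}(A,K)$$
by Cauchy–Schwarz. The same argument applies to $B$. ∎

## 4 The number of latent states

### 4.1 A staircase of thresholds

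**Definition 2 (Thresholds).** For $k\ge1$ and $\rho\in(0,1)$, let
$$\tau_k(\rho):=\min_\xi\ \max\big\{|\mathbb E\xi^k|,\,|\mathbb E\xi^{k+1}|\big\},$$
where $\xi$ ranges over random variables in $[-1,1]$ with $\mathbb E\xi\ge\rho$.

The minimum exists by weak compactness. Since one of $k$ and $k+1$ is even, the inner maximum equals $\sup_{j\ge k}|\mathbb E\xi^j|$.

**Lemma 3.** If $k=1$ or $k$ is even, then $\tau_k=\rho^k$. If $k\ge3$ is odd, then $\rho^{k+1}<\tau_k\le\rho^k$, with equality on the right if and only if
$$(k-1)\rho^k+k\rho^{k-1}\ge1. \tag{4}$$
In particular, $\tau_k$ decreases strictly to zero.

*Proof.* The choice $\xi\equiv\rho$ gives $\tau_k\le\rho^k$, and Jensen's inequality settles the first claim. For odd $k\ge3$ we have $\mathbb E\xi^{k+1}\ge\rho^{k+1}$, with equality only for $\xi\equiv\rho$. Hence $\tau_k>\rho^{k+1}$.

As in the computation of convex envelopes of odd powers [LP03], consider $g(c)=c^k-\rho^k-k\rho^{k-1}(c-\rho)$. It is nonnegative on $[0,1]$ and concave on $[-1,0]$, and (4) says that $g(-1)\ge0$. So (4) implies $g\ge0$, and then $\mathbb E\xi^k\ge\rho^k$.

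If (4) fails, let $\xi=-1$ with probability $\eta$ and $\xi=(\rho+\eta)/(1-\eta)$ otherwise. Then $\mathbb E\xi=\rho$, $\mathbb E\xi^k=\rho^k+\eta g(-1)+O(\eta^2)$ and $\mathbb E\xi^{k+1}=\rho^{k+1}+O(\eta)$. For small $\eta>0$, both moments lie in $(0,\rho^k)$. ∎

**Theorem 4 (Staircase).** Let $\rho\in(0,1)$ and $k\ge1$.

(a) For all $r\ge2$ and $R\ge1$,
$$\mathcal K(r,R,\rho)\le\tau_{k+1}(\rho)+\mathrm e\sqrt{(1+\log R)^k/r}.$$
The example has uniform $p$ and symmetric $P$.

(b) For every $\delta>0$ there is $C=C(\rho,k,\delta)$ such that $\log R\ge Cr^{1/k}$ implies
$$\mathcal K(r,R,\rho)\ge\tau_k(\rho)-\delta.$$

The two parts immediately give the following.

**Corollary 5.** Fix $\rho\in(0,1)$ and $k\ge1$, and let $r\to\infty$.

(a) For fixed $\tau\in(\tau_{k+1},\tau_k)$, the least $R$ with $\mathcal K(r,R,\rho)\ge\tau$ satisfies $\log R=\Theta(r^{1/k})$. The constants depend on $\rho$ and $\tau$.

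(b) If $\log R/r^{1/(k+1)}\to\infty$ and $\log R/r^{1/k}\to0$, then $\mathcal K(r,R,\rho)\to\tau_{k+1}(\rho)$.

(c) If $\log R=r^{o(1)}$, then $\mathcal K(r,R,\rho)\to0$.

### 4.2 An example that no partition reduces well

*Proof of Theorem 4(a).* Let $\xi$ attain $\tau_{k+1}$ and let $X$ be uniform on $\{-1,1\}^r$. To obtain $Y$, draw $\xi$ and then flip each coordinate of $X$ independently with probability $(1-\xi)/2$. The Walsh functions of degree $j$ are eigenvectors of $\widetilde P=P$ with eigenvalue $\mathbb E\xi^j$. Those of degree one show that $\mathcal C_r(P)\ge\rho r$.

Let $Q$ be the orthogonal projection onto functions of degree at most $k$. Then $\|\widetilde P(\mathrm{Id}-Q)\|\le\tau_{k+1}$, so every assignment satisfies
$$\mathcal C_r(\Lambda_\gamma)\le r\,\tau_{k+1}+\sqrt r\,\|Q\widetilde\Pi_\gamma\|_F.$$
Bonami's inequality states that $\|f\|_{L^s}\le(s-1)^{k/2}\|f\|_{L^2}$ for $s\ge2$ and $f$ of degree at most $k$ [OD14, Theorem 9.21]. By duality, $\|Qf\|_{L^2}\le(s-1)^{k/2}\|f\|_{L^{s/(s-1)}}$ for all $f$. If $a_l$ are the masses of the nonempty cells, then
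$$\|Q\widetilde\Pi_\gamma\|_F^2=\sum_l\frac{\|Q\mathbb 1_{E_l}\|_{L^2}^2}{a_l}\le(s-1)^k\sum_la_l^{1-2/s}\le(s-1)^kR^{2/s}.$$
Choose $s=2+\log R$. ∎

### 4.3 A partition that matches the example

We project the spectral embedding to dimension about $r^{1/k}$ and quantize it there. Polynomials of degree $k$ in the projected coordinates span about $r$ dimensions, which is enough to certify $r$ large singular values.

The lengths $|u(x)|$ may range over arbitrarily many scales. The next lemma, proved in Appendix A, removes this difficulty.

**Lemma 6.** For $\varepsilon\in(0,1)$ there are maps $u,v$ into some $\mathbb R^N$ such that
$$\|U\|,\|V\|\le1,\qquad\|U\|_F^2,\|V\|_F^2\le r,\qquad\mathbb E\langle u,v\rangle\ge\mathcal C_r(P)-2\varepsilon r,$$
and $|u|$ takes at most $10r^2/\varepsilon^2$ values.

*Proof of Theorem 4(b).* Let $\mathcal C_r(P)\ge\rho r$ and $0<\varepsilon<(1-\rho)/2$. Take $u,v$ from Lemma 6.

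*Step 1: The degree.* Define $\xi\in[-1,1]$ by placing mass $P_{yx}p_x|u(x)||v(y)|/r$ at $\langle\hat u(x),\hat v(y)\rangle$ for each pair $(x,y)$. These masses sum to at most one by Cauchy–Schwarz, and we place the rest at zero. Then $\mathbb E\xi\ge\rho-2\varepsilon$.

Replacing $\xi$ by $1$ with probability $2\varepsilon/(1-\rho)$ makes it admissible in Definition 2. Hence some $j\in\{k,k+1\}$ satisfies
$$|\mathbb E\xi^j|\ge\tau_k-\frac{2\varepsilon}{1-\rho}. \tag{5}$$

*Step 2: Random features.* Let $d=\lceil2(k+1)\varepsilon^{-2}r^{1/k}\rceil$, and let $G_1,\dots,G_j\in\mathbb R^{d\times N}$ have independent standard normal entries. Put
$$a(x)=|u(x)|\bigotimes_{i=1}^j\frac{G_i\hat u(x)}{\sqrt d},\qquad b(y)=|v(y)|\bigotimes_{i=1}^j\frac{G_i\hat v(y)}{\sqrt d},$$
with associated matrices $A$ and $B$.

For unit vectors $z,z'$ with inner product $c$, the variable $d^{-1}\langle G_iz,G_iz'\rangle$ has mean $c$ and variance $(1+c^2)/d$. The product of these $j$ independent variables therefore has mean $c^j$ and variance at most
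$$(c^2+2/d)^j-c^{2j}\le(2/d)^j+c^2\big((1+2/d)^j-1\big)\le\varepsilon^2/r+2\varepsilon^2c^2. \tag{6}$$
The first inequality holds because its left-hand side is a polynomial in $c^2\in[0,1]$ with nonnegative coefficients.

Write $\mathbb E_G$ for expectation over the matrices $G_i$. The formula for the mean gives
$$\mathbb E_G\operatorname{tr}(B^\top\widetilde PA)=r\,\mathbb E\xi^j. \tag{7}$$

Let $w_x=p_x|u(x)|^2$ and $c_{xx'}=\langle\hat u(x),\hat u(x')\rangle$. The matrix $K=\mathbb E_GAA^\top$ has entries $(UU^\top)_{xx'}c_{xx'}^{\,j-1}$, so $K\preceq\mathrm{Id}$ by (2). Moreover,
$$\sum_xw_x\le r,\qquad\sum_{x,x'}w_xw_{x'}c_{xx'}^2=\|UU^\top\|_F^2\le r.$$
Thus (6) yields
$$\mathbb E_G\|AA^\top-K\|_F^2\le3\varepsilon^2r,\qquad\mathbb E_G\big|\|A\|_F^2-\|U\|_F^2\big|\le\sqrt3\,\varepsilon r.$$
Hence $\mathbb E_G\operatorname{err}(A,K)\le4\varepsilon r$. The same holds for $B$ and $K'=\mathbb E_GBB^\top$.

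*Step 3: Quantization.* Partition $\mathbb R$ into $L=L(k,\varepsilon)$ intervals so that the conditional mean $\bar g$ of a standard normal $g$ given its interval satisfies $\mathbb E\bar g^2\ge1-\varepsilon^2/(k+1)$. Define $\bar a(x)$ like $a(x)$, after applying this quantizer to each coordinate of each $G_i\hat u(x)$. Since $\mathbb Eg\bar g=\mathbb E\bar g^2$,
$$\mathbb E_G|a(x)-\bar a(x)|^2=|u(x)|^2\big(1-(\mathbb E\bar g^2)^j\big)\le\varepsilon^2|u(x)|^2.$$

Let the cells of $\gamma$ be the level sets of $\bar a$. There are at most $10r^2\varepsilon^{-2}L^{jd}$ of them, and the logarithm of this number is at most $C(k,\varepsilon)r^{1/k}$. The matrix $\bar A$ associated to $\bar a$ satisfies $\widetilde\Pi_\gamma\bar A=\bar A$. Therefore
$$|\operatorname{tr}(B^\top\widetilde PA)|\le|\operatorname{tr}(B^\top\widetilde\Lambda_\gamma A)|+\|B\|_F\|A-\bar A\|_F.$$
The last term has expectation at most $\varepsilon r$. Applying Lemma 1 to the other term and using (5) and (7), we obtain
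$$\frac1r\,\mathbb E_G\,\mathcal C_r(\Lambda_\gamma)\ge\tau_k-\frac{2\varepsilon}{1-\rho}-5\varepsilon.$$
For small $\varepsilon$, some realization of $\gamma$ proves the claim. ∎

**Remark 7.** The ordinary noisy hypercube corresponds to $\xi\equiv\rho$ and has eigenvalues $\rho^j$. When (4) fails for an odd $k$, it is not the worst case. A small probability of reversing every coordinate lowers the $k$-th moment, and a compensating increase of $\xi$ elsewhere keeps the first moment unchanged.

## 5 Reduced models with $r$ latent states

We now take $R=r$, the choice made in the coherence problem. Put
$$\zeta:=\frac{\rho^2}{1+\rho^2}\in\big(0,\tfrac12\big).$$

**Theorem 8.** For fixed $\rho\in(0,1)$ and all $r\ge2$,
$$r\,\mathcal K(r,r,\rho)\asymp\sqrt r\,\Big(\frac r{\sqrt{\log r}}\Big)^{\zeta}.$$

### 5.1 The Gaussian example

*Proof of the upper bound.* Let $X_0,Y_0$ be standard Gaussian vectors in $\mathbb R^{r-1}$ with cross-covariance $\rho\,\mathrm{Id}$. Obtain $X,Y$ by quantizing each coordinate to finitely many intervals. Apply Lemma 1, with zero error terms, to the constant function and the standardized quantized coordinates. Since $1+(r-1)\rho>\rho r$, a fine enough quantizer gives $\mathcal C_r(P)\ge\rho r$.

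Borell's theorem [Bor85] states that, among sets $E$ of given Gaussian measure, half-spaces maximize the probability that two positively correlated standard Gaussian vectors both lie in $E$. Let $E$ be a cell of mass $a=\bar\Phi(s)$, viewed as a subset of $\mathbb R^{r-1}$. Then
$$\mathbb E\,\mathbb P[X\in E\mid Y]^2\le\mathbb E\,\mathbb P[X_0\in E\mid Y_0]^2\le\mathbb P[G>s,\,G'>s],$$
where $G,G'$ are standard normal with correlation $\rho^2$.

The last probability has well-known asymptotics [KKMO07], and we derive the bound that we need. For $s\ge1$, bound the exponent of the joint density by its tangent plane at $(s,s)$. This gives
$$\mathbb P[G>s,\,G'>s]\lesssim s^{-2}\mathrm e^{-s^2/(1+\rho^2)}\asymp a\,\psi(a),\qquad\psi(a):=a\,\big(a^2\log(\mathrm e/a)\big)^{-\zeta}.$$
Here we used $\mathrm e^{-s^2/2}\asymp sa$ and $s^2\asymp\log(\mathrm e/a)$. For $s<1$ the bound $\lesssim a\psi(a)$ is trivial.

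On $(0,1]$, the function $\psi$ increases and $\psi(a)/a$ decreases. Hence $\psi(a)\le(1+ra)\psi(1/r)$. Summing over the at most $r$ nonempty cells,
$$\|\widetilde\Lambda_\gamma\|_F^2=\sum_l\frac{\mathbb E\,\mathbb P[X\in E_l\mid Y]^2}{a_l}\lesssim r\,\psi(1/r)=\Big(\frac{r^2}{\log(\mathrm er)}\Big)^\zeta.$$
Now use $\mathcal C_r(\Lambda_\gamma)\le\sqrt r\,\|\widetilde\Lambda_\gamma\|_F$. ∎

### 5.2 Building a partition one cell at a time

To bound a nuclear norm from below, one usually tests against a matrix of bounded spectral norm. For random test vectors, the usual matrix concentration bounds would lose a logarithm. The next lemma needs only second moments. It is in the spirit of noncommutative Khintchine inequalities for the nuclear norm [HM07].

**Lemma 9.** Let $M$ be a fixed matrix. Let $f,z$ be bounded random vectors with $|f|\le1$ and $\mathbb Eff^\top\preceq\mathrm{Id}/r$. Then appending the column $z$ gives
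$$\mathbb E\,\|(M\ \ z)\|_*\ge(1-1/r)\|M\|_*+\mathbb E\langle f,z\rangle.$$

*Proof.* By the polar decomposition, there is $O$ with $\|O\|\le1$ and $MO^\top=W:=(MM^\top)^{1/2}$. The matrix $O'=\big((\mathrm{Id}-ff^\top)O\ \ \ f\big)$ satisfies
$$O'O'^\top\preceq(\mathrm{Id}-ff^\top)^2+ff^\top\preceq\mathrm{Id}.$$
Testing against $O'$ gives $\|(M\ \ z)\|_*\ge\operatorname{tr}W-f^\top Wf+\langle f,z\rangle$. Finally, $\mathbb Ef^\top Wf\le\operatorname{tr}W/r$ and $\operatorname{tr}W=\|M\|_*$. ∎

Define $t$ by $\bar\Phi(t)=1/r$, and put
$$\theta=\frac{\rho t}{1+\rho^2},\qquad\phi_0(s)=\min\{\mathrm e^{\theta s-\theta^2},\sqrt r\},\qquad\Psi_*=\mathrm e^{-\theta^2/2}\,\bar\Phi(t-\rho\theta).$$
For standard normal $G,G'$ with correlation $c$, let $\Psi(c)=\mathbb E[\mathbb 1_{\{G>t\}}\phi_0(G')]$. The following estimates are proved in Appendix B.

**Lemma 10.** As $r\to\infty$, we have $\Psi_*\asymp r^{-1}(r/\sqrt{\log r})^\zeta$ and $\Psi(0)=o(\Psi_*)$. There is $c_1=c_1(\rho)>0$ such that, for large $r$,
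$$\Psi(c)\ge c_1\Psi_*\big(1+t^2(c-\rho)\big)\qquad\text{for all }c\in[-1,1].$$

We also use the expansion $\mathbb E\alpha(G)\beta(G')=\sum_{j\ge0}\alpha_j\beta_jc^j$, where $\alpha_j,\beta_j$ are the orthonormal Hermite coefficients. For $\alpha,\beta\ge0$, replacing $\beta(s)$ by $\beta(s)+\beta(-s)$ removes the odd terms. As in [LRTV12, Lemma 3.17], it follows that
$$\mathbb E\alpha(G)\beta(G')\le2\,\mathbb E\alpha(G)\,\mathbb E\beta(G)+2c^2\|\alpha\|_{L^2}\|\beta\|_{L^2}. \tag{8}$$

*Proof of the lower bound in Theorem 8.* Every reduced model has $\mathcal C_r\ge1$, so we may assume that $r$ is large. Let $\mathcal C_r(P)\ge\rho r$ and let $u,v$ be the spectral embeddings. Put $L=1+\log(4/\rho)$ and $\phi=\phi_0-\mathbb E\phi_0(G)$. Then
$$\mathbb E\phi(G)=0,\qquad\mathbb E\phi(G)^2\le1,\qquad|\phi|\le\sqrt r.$$

*Step 1: Candidate cells.* Let $\nu$ be the product of Lebesgue measure on $\mathbb R$ and the standard Gaussian measure on $\mathbb R^r$. For $\omega=(\ell,g)\in\mathbb R\times\mathbb R^r$, define
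$$\begin{aligned}
T_\omega&=\{x:\ \ell\le\log|u(x)|<\ell+1,\ \langle g,\hat u(x)\rangle>t\},\\
e_\omega&=\sqrt r\,\mathrm e^{\ell}\,D_p^{1/2}\mathbb 1_{T_\omega},\\
f_\omega(y)&=\sqrt{q_y/(2L)}\ |v(y)|\ \mathbb 1_{\{|\log|v(y)|-\ell|\le L\}}\ \phi(\langle g,\hat v(y)\rangle),
\end{aligned}$$
and $h_\omega=|e_\omega|^2+|f_\omega|^2$. We claim that, for every $x$,
$$\int h_\omega\,d\nu\le2r,\qquad\int f_\omega f_\omega^\top\,d\nu\preceq\mathrm{Id},\qquad\int\mathbb 1_{\{x\in T_\omega\}}h_\omega\,d\nu\le6. \tag{9}$$

The first bound follows from $\mathrm e^\ell\le|u|$ on $T_\omega$ and $\mathbb E|u|^2=\mathbb E|v|^2=r$.

The second integral equals $(VV^\top)\circ S$, where
$$S_{yy'}=J_{yy'}\sum_{j\ge1}\phi_j^2\langle\hat v(y),\hat v(y')\rangle^{j-1}.$$
Here $\phi_j$ are the Hermite coefficients of $\phi$, and $J$ is the Gram matrix in $L^2(d\ell)$ of the normalized indicators in the definition of $f_\omega$. The matrix $S$ is positive semidefinite with diagonal at most one, so (2) applies.

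In the third integral, $\ell$ ranges over an interval of length one. We apply (8) with $\alpha=\mathbb 1_{(t,\infty)}$, first with $\beta=\alpha$ and then with $\beta=\phi^2$, noting that $\|\phi^2\|_{L^2}\le\sqrt r$. By (3), $\mathbb E\langle u,z\rangle^2=\mathbb E\langle v,z\rangle^2=1$ for the unit vector $z=\hat u(x)$. So the contributions of $|e_\omega|^2$ and $|f_\omega|^2$ are at most
$$2r\Big(\frac r{r^2}+\frac1r\Big)=4\qquad\text{and}\qquad\frac2{2L}\Big(\frac rr+1\Big)\le2.$$
This proves (9).

*Step 2: The partition.* Draw $\omega_1,\dots,\omega_{r-1}$ independently from the measure $h_\omega\,d\nu/(2r)$. If its mass is less than one, assign the remaining probability to an outcome with an empty set and zero vectors. Let
$$E_l=T_{\omega_l}\setminus\bigcup_{i<l}T_{\omega_i}\qquad(l<r),$$
and let $E_r$ contain the remaining states. By (9), a given $x$ belongs to each sampled set with probability at most $3/r$. Hence the probability $\pi_l(x)$ that it avoids the first $l-1$ sets lies in $[\mathrm e^{-4},1]$.

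Let $f'_l=f_{\omega_l}/\sqrt{h_{\omega_l}}$, and let $e'_l$ be $e_{\omega_l}/\sqrt{h_{\omega_l}}$ with its entries outside $E_l$ set to zero. The vectors $e'_l$ are orthogonal, have length at most one, and lie in the range of $\widetilde\Pi_\gamma$. Since $\widetilde\Lambda_\gamma$ has rank at most $r$,
$$\mathcal C_r(\Lambda_\gamma)=\|\widetilde\Lambda_\gamma\|_*\ge\big\|(\widetilde Pe'_1\ \cdots\ \widetilde Pe'_{r-1})\big\|_*.$$
Moreover, $f'_l$ is independent of the first $l-1$ draws, has length at most one, and satisfies $\mathbb Ef'_lf_l'^\top\preceq\mathrm{Id}/r$ by (9). Applying Lemma 9 conditionally at each step gives
$$\mathbb E\,\mathcal C_r(\Lambda_\gamma)\ge\sum_{l=1}^{r-1}(1-1/r)^{r-1-l}\ \mathbb E\langle f'_l,\widetilde Pe'_l\rangle. \tag{10}$$

*Step 3: The gain from one cell.* The normalization by $h_\omega$ cancels against the sampling density. With $c=\langle\hat u(X),\hat v(Y)\rangle$, integration over $g$ and $\ell$ yields
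$$\mathbb E\langle f'_l,\widetilde Pe'_l\rangle=\frac1{\sqrt{8Lr}}\ \mathbb E\Big[\pi_l(X)\,|u||v|\,\kappa(\Delta)\big(\Psi(c)-\Psi(0)\big)\Big], \tag{11}$$
where
$$\kappa(\Delta)=\int_0^1\mathrm e^{-s}\,\mathbb 1_{\{|\Delta+s|\le L\}}\,ds.$$
We have $0\le\kappa\le1$, and $\kappa\ge1/2$ for $|\Delta|\le L-1$.

For large $r$ we have $\rho t^2\ge2$, and we claim that
$$\mathbb 1_{\{|\Delta|\le L-1\}}\Psi(c)\ge c_1\Psi_*\big(t^2c-(\rho t^2-1)\cosh\Delta\big). \tag{12}$$
For $|\Delta|\le L-1$, this follows from Lemma 10 and $\cosh\Delta\ge1$. Otherwise $\cosh\Delta\ge2/\rho$, and the right-hand side is nonpositive.

Multiply (12) by $|u||v|$ and take expectations. By (3),
$$\mathbb E\big[|u||v|\,\mathbb 1_{\{|\Delta|\le L-1\}}\Psi(c)\big]\ge c_1\Psi_*\big(t^2\rho r-(\rho t^2-1)r\big)=c_1\Psi_*r.$$
Since $\Psi\ge0$ and $\mathbb E|u||v|\le r$, the quantity (11) is at least
$$\sqrt{\frac r{8L}}\Big(\frac{c_1}{2\mathrm e^4}\Psi_*-\Psi(0)\Big)\gtrsim\sqrt r\,\Psi_*.$$
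All weights in (10) are at least $1/\mathrm e$. Hence some realization satisfies $\mathcal C_r(\Lambda_\gamma)\gtrsim r^{3/2}\Psi_*$, and Lemma 10 completes the proof. ∎

## 6 The coherence of the maximum likelihood partition

So far we were free to choose the partition. DBMR chooses it by likelihood. As in [PKNK23], we identify $(p,P)$ with the empirical frequencies. The log-likelihood per sample of $\Lambda_\gamma$ is then
$$\sum_{x,y}P_{yx}p_x\log(\Lambda_\gamma)_{yx}=I(Z;Y)-H(Y),$$
where $H$ and $I$ denote entropy and mutual information. A *DBMR optimum* is thus an assignment $\gamma:[n]\to[r]$ that globally maximizes $I(Z;Y)$.

We say that $(p,P)$ has *balanced $\rho$-coherent pairs* if there are partitions $(E_l)_{l=1}^r$ of $[n]$ and $(F_l)_{l=1}^r$ of $[m]$ such that, for all $l$,
$$\mathbb P[X\in E_l]=\mathbb P[Y\in F_l]=\frac1r,\qquad\mathbb P[Y\in F_l\mid X\in E_l]\ge\rho.$$
Lemma 1, applied to the normalized indicators, shows that the partition $(E_l)$ has degree of coherence at least $\rho r$. The obstruction of the preceding sections is therefore absent.

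**Theorem 11.**

(a) If $(p,P)$ has balanced $\rho$-coherent pairs, then every DBMR optimum satisfies $\mathcal C_r(\Lambda_\gamma)\ge r^\rho/2$.

(b) Let $\rho=a/d$ with integers $1\le a<d$, and let $r=s^d$ with an integer $s\ge2$. There is a model with rational transition probabilities, uniform $p$ and $q$, and balanced $\rho$-coherent pairs, whose DBMR optimum is unique up to relabeling and satisfies
$$\mathcal C_r(\Lambda_\gamma)\le\sqrt d\ r^\rho.$$
Its latent variable is independent of the label of the coherent set containing $X$.

*Proof.* (a) By Fano's inequality, the partition $(E_l)$ has mutual information at least $\rho\log r-\log2$ with $Y$. So does every DBMR optimum. The matrix $\widetilde\Lambda_\gamma$ has rank at most $r$ and singular values in $[0,1]$. Jensen's inequality therefore gives
$$\mathcal C_r(\Lambda_\gamma)\ge\|\widetilde\Lambda_\gamma\|_F^2=\mathbb E\,\frac{(\Lambda_\gamma)_{YX}}{q_Y}\ge\mathrm e^{I(Z;Y)}\ge\frac{r^\rho}2.$$

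(b) Let $X=(A,B)$ be uniform on $[r]\times[s]^d$. The output is $Y=(A',B')$, generated as follows.

- With probability $\rho'=(\rho r-1)/(r-1)\in(0,\rho)$, set $A'=A$. Otherwise draw $A'$ uniformly from $[r]$.
- Independently, choose a uniform $J\in[d]$. Let $W_J$ be the cyclic interval of $a$ coordinates starting at $J$, and set $B'=(J,B_{W_J})$.

Both marginals are uniform. The sets $E_l=\{A=l\}$ and $F_l=\{A'=l\}$ are balanced $\rho$-coherent pairs, because $\rho'+(1-\rho')/r=\rho$.

Let $Z$ be any function of $X$ with at most $r$ values. Shearer's inequality [CGFS86] states that $\sum_jH(B_{W_j})\ge aH(B)$ for any distribution of $B$, provided each coordinate lies in at least $a$ of the sets $W_j$. Applying it conditionally on $Z$ gives
$$I(Z;B')=a\log s-\frac1d\sum_{j=1}^dH(B_{W_j}\mid Z)\le\rho\big(\log r-H(B\mid Z)\big)=\rho\,I(Z;B).$$
Next, $J$ is independent of $(A,B,A')$, and revealing whether $A$ was copied can only increase the information about $(Z,B)$. Hence
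$$I(Z;A'\mid B')\le I(Z,B;A')\le\rho'\,I(Z,B;A)=\rho'\,H(Z\mid B).$$
Adding the two bounds,
$$I(Z;Y)\le\rho\,H(Z)-(\rho-\rho')\,H(Z\mid B)\le\rho\log r.$$
Equality throughout requires $H(Z)=\log r$ and $H(Z\mid B)=0$, so that $Z$ is a relabeling of $B$. Conversely, $Z=B$ gives $I(Z;Y)=a\log s=\rho\log r$. It is therefore the unique optimum, and it is independent of $A$.

For this optimum, $(\Lambda_\gamma)_{YX}/q_Y=s^a$ almost surely, so $\|\widetilde\Lambda_\gamma\|_F^2=r^\rho$. The rows of $\Lambda_\gamma$ depend only on the component $B'$, so its rank is at most $ds^a=dr^\rho$. Cauchy–Schwarz gives $\mathcal C_r(\Lambda_\gamma)\le\sqrt d\,r^\rho$. ∎

**Remark 12.**

(a) The loss in Theorem 11(b) is caused by the objective itself. It involves neither local maxima nor sampling error, and the competing coherent sets all have equal mass. Any quasi-optimality statement for DBMR in terms of $\mathcal C_r$ must therefore allow a factor of order $r^{1-\rho}$ on this class.

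(b) The conclusion does not depend on measuring coherence by singular values. In the example, $\mathbb P[Z=l\mid Y]\le r^{\rho-1}$ for all $l$. Every output partition $(F'_l)$ thus satisfies $\sum_l\mathbb P[Y\in F'_l\mid Z=l]\le r^\rho$, whereas the coherent pairs achieve $\rho r$.

## 7 Examples

**Example 13 (Strong coherence).** For $\rho=0.9$, the first five thresholds are $0.9$, $0.81$, $0.729$, $0.6561$ and $0.59049$. Corollary 5 gives the following worst-case costs as $r\to\infty$.

| Degree of coherence to be retained | $0.85\,r$ | $0.8\,r$ | $0.7\,r$ | $0.6\,r$ |
|---|---|---|---|---|
| $\log R$ | $\Theta(r)$ | $\Theta(r^{1/2})$ | $\Theta(r^{1/3})$ | $\Theta(r^{1/4})$ |

With $R=r$, the best partition retains $r^{0.9475\ldots}$ in the worst case, up to a power of $\log r$. If balanced $0.9$-coherent pairs exist, the best partition retains at least $0.9\,r$. For $r=s^{10}$, the DBMR optimum may nevertheless retain at most $\sqrt{10}\,r^{0.9}$.

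**Example 14 (A lowered step).** For $k=3$, condition (4) is equivalent to $\rho\ge1/2$. Take $\rho=1/4$, and let $\xi=-1$ with probability $1/200$ and $\xi=51/199$ otherwise. Then $\mathbb E\xi=1/4$, $0<\mathbb E\xi^3<0.0118$ and $\mathbb E\xi^4<0.0093$. Hence $\tau_3<0.0118$, while $\rho^3=0.015625$. Retaining $0.015\,r$ therefore takes $\log R=\Theta(r^{1/2})$, although the powers of $\rho$ would suggest $\Theta(r^{1/3})$.

## 8 Conclusion and Outlook

Reduction by a partition preserves stochasticity, and we have determined what this costs in coherence in the worst case. For fixed $\rho$, the cost is polynomial in $r$ with $r$ latent states. Keeping a fixed fraction requires the stretched exponential numbers of states in Corollary 5, or an exponential number on the top step. Choosing the partition by likelihood can cause a polynomial loss even when a good partition exists.

Several questions remain. We have not determined the number of latent states needed exactly at a threshold $\tau_k$, or the exponent of $\mathcal K(r,r^C,\rho)$ for fixed $C>1$. Our constants are not uniform as $\rho\to1$, where the Cheeger inequalities of section 1.2 become informative. It would also be useful to know whether transition matrices of low-dimensional flows admit better guarantees than the high-dimensional examples used here.

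## Appendix A Proof of Lemma 6

Start with the spectral embeddings. For $s$ uniform on $[0,1)$, assign to each input and output state the block index
$$\beta(x)=\lfloor\varepsilon\log|u(x)|+s\rfloor,\qquad\beta'(y)=\lfloor\varepsilon\log|v(y)|+s\rfloor.$$
For a given pair $(x,y)$, the indices differ with probability at most $\varepsilon|\Delta|\le\varepsilon\cosh\Delta$. By (3), we can fix $s$ such that
$$\mathbb E\big[\langle u,v\rangle\mathbb 1_{\{\beta(X)=\beta'(Y)\}}\big]\ge\mathcal C_r(P)-\varepsilon r.$$

For each of the finitely many blocks $b$, consider
$$\Xi_b=\Big(\mathbb E[uu^\top\mathbb 1_{\{\beta(X)=b\}}],\ \mathbb E[vv^\top\mathbb 1_{\{\beta'(Y)=b\}}],\ \mathbb E[\langle u,v\rangle\mathbb 1_{\{\beta(X)=\beta'(Y)=b\}}]\Big).$$
These triples lie in a space of dimension $r(r+1)+1\le3r^2$. By Carathéodory's theorem for cones, there are weights $t_b\ge0$, at most $3r^2$ of them nonzero, with $\sum_bt_b\Xi_b=\sum_b\Xi_b$.

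Choose orthonormal vectors $o_b$ and set
$$u'(x)=\sqrt{t_{\beta(x)}}\;o_{\beta(x)}\otimes u(x),\qquad v'(y)=\sqrt{t_{\beta'(y)}}\;o_{\beta'(y)}\otimes v(y).$$
The matrix $\mathbb Eu'u'^\top$ is block diagonal, with positive semidefinite blocks that sum to $\mathrm{Id}_r$. It is therefore at most the identity and has trace $r$. The same holds for $v'$. Moreover, $\mathbb E\langle u',v'\rangle\ge\mathcal C_r(P)-\varepsilon r$.

The finite values of $\log|u'|$ lie in at most $3r^2$ intervals of length $1/\varepsilon$. Shrink each nonzero $u'(x)$ so that $\log|u'(x)|$ is rounded down to a multiple of $\varepsilon$. This preserves the norm bounds and changes $\mathbb E\langle u',v'\rangle$ by at most $\varepsilon\,\mathbb E|u'||v'|\le\varepsilon r$. At most $1+3r^2(\varepsilon^{-2}+2)\le10r^2/\varepsilon^2$ lengths remain. ∎

## Appendix B Proof of Lemma 10

We have
$$t-\rho\theta=\frac t{1+\rho^2},\qquad\theta^2+(t-\rho\theta)^2=\frac{t^2}{1+\rho^2}.$$
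Together with $\mathrm e^{-t^2/2}\asymp t/r$ and $t\asymp\sqrt{\log r}$, this gives
$$\Psi_*\asymp t^{-1}(t/r)^{1/(1+\rho^2)}\asymp r^{-1}\big(r/\sqrt{\log r}\big)^\zeta.$$
Also, $\Psi(0)\le\mathrm e^{-\theta^2/2}\bar\Phi(t)=o(\Psi_*)$.

Since $\log r\ge t^2/2$, we have $\phi_0(s)=\mathrm e^{\theta s-\theta^2}$ for $s\le\theta+t^2/(4\theta)$. Exponential tilting shifts $(G,G')$ by $(c\theta,\theta)$. Hence
$$\Psi(c)\ge\mathrm e^{-\theta^2/2}\ \mathbb P\big[G>t-c\theta,\ G'\le t^2/(4\theta)\big].$$
Write $t^2/(4\theta)=\theta+2\delta t$, where
$$\delta=\frac{(1-\rho^2)^2}{8\rho(1+\rho^2)}>0,$$
and put $\delta_0=\min\{\delta,\rho,1-\rho\}$.

Suppose that $|c-\rho|\le\delta_0$. The function $c\mapsto c(t-c\theta)$ equals $\theta$ at $c=\rho$ and is $t$-Lipschitz on $[0,1]$, because $\theta\le t/2$. On the event $t-c\theta<G\le t-c\theta+1$ we therefore have, for large $t$,
$$\mathbb E[G'\mid G]=cG\le\theta+\delta t+1\le\theta+2\delta t.$$
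This event has probability at least $\frac12\bar\Phi(t-c\theta)$. Given $G$ in this range, $G'\le\theta+2\delta t$ has conditional probability at least $\frac12$. Consequently,
$$\Psi(c)\ge\tfrac14\,\mathrm e^{-\theta^2/2}\,\bar\Phi(t-c\theta)\qquad\text{for }|c-\rho|\le\delta_0. \tag{13}$$

The normal hazard rate at $s\ge0$ lies in $[s,s+1]$. For $c\in[0,1]$, the logarithmic derivative of $c\mapsto\bar\Phi(t-c\theta)$ thus lies in $[\rho t^2/4,\,t^2]$. We take $t$ large enough that $t^{-2}\le\delta_0$ and distinguish four ranges.

- For $c<\rho-t^{-2}$, the claimed lower bound is negative.
- For $\rho-t^{-2}\le c\le\rho$, (13) gives $\Psi(c)\ge\Psi_*/(4\mathrm e)$.
- For $\rho\le c\le\rho+\delta_0$, (13) gives $\Psi(c)\ge\frac\rho{16}\Psi_*\big(1+t^2(c-\rho)\big)$.
- For $c>\rho+\delta_0$, we use Slepian's inequality: $\mathbb P[G>s,\,G'>s']$ is nondecreasing in the correlation. Since $\phi_0$ is nondecreasing, so is $\Psi$. Hence $\Psi(c)\ge\frac\rho{16}\Psi_*(1+t^2\delta_0)$.

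The claim follows with $c_1=\rho\delta_0/16$. ∎
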